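\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\grad}{grad}

\title{Denoising autoencoders with arbitrary noise:\\
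a threshold for infinite depth and a converse to\\ the Jordan--Kinderlehrer--Otto theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonoda and Murata described the infinitely deep Gaussian denoising autoencoder (DAE) as a Wasserstein gradient flow of the entropy. They left the case of general noise open, and expected it to produce other functionals, such as the R\'enyi entropy. We determine the transportation dynamics for every centered additive noise of finite variance. The data density obeys a linear equation with symbol $\xi\cdot\nabla\psi(\xi)$, where $\psi$ is a L\'evy exponent. We then prove a converse to the Jordan--Kinderlehrer--Otto theorem: a linear equation that is a Wasserstein gradient flow, for any functional and any Riemannian ground metric, is a Fokker--Planck equation. Hence no additive noise produces a new functional. The entropy nevertheless decreases for all data exactly when the limiting noise is self-decomposable. Finally, for light-tailed L\'evy noise, we ask whether a stack of DAEs converges to its formal limit. If $\psi$ is Lipschitz, it converges for all analytic data, locally in time, at first order in the step size. If $\re\xi\cdot\nabla\psi$ is superlinear, its derivatives blow up even for generic band-limited data. For isotropic self-decomposable noise these cases are exhaustive, and the threshold is the linear growth of the Cauchy exponent.
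\end{abstract}

\section{Introduction}

A denoising autoencoder (DAE) is trained to recover an input $x\in\RR^m$ from a corrupted copy $\tx=x+\eps$ \citep{Vincent2008}. \citet{SM2017} proposed to study it as a transport map that moves the data distribution $\mu$. For Gaussian noise of small variance $t$, the displacement is approximately $t\nabla\log\mu$. Each layer of a deep DAE is trained on the output of the layers below it, so a deep Gaussian DAE looks like an Euler scheme for the backward heat equation. This picture consists of three assertions: the layers converge to a flow, the flow is a Wasserstein gradient flow, and it decreases the entropy.

Sonoda and Murata posed the identification of the velocity field for arbitrary noise as an open question. They expected that a general DAE is characterized by a potential functional on Wasserstein space, and named the R\'enyi entropy and the Bregman divergences as candidates. They also took the convergence of the layers to follow from the theory of Euler's method. That theory does not apply directly. The velocity of each layer is recomputed from the output of the previous ones, and so discretization errors are fed into an equation that may be ill-posed.

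In this paper, we answer the open question and examine the three assertions for general noise. We find that every small-noise limit of a DAE moves the density according to
\begin{equation}\label{eq:main}
\partial_t\widehat\mu_t(\xi)=\lambda(\xi)\,\widehat\mu_t(\xi),
\qquad \lambda(\xi):=\xi\cdot\nabla\psi(\xi),
\end{equation}
where $\psi$ is a L\'evy exponent. The three assertions turn out to hold for three different classes of noise.
\begin{itemize}
\item \emph{Depth.} For light-tailed L\'evy noise, the layers converge smoothly on analytic data if $\nabla\psi$ is bounded. They fail to do so on generic band-limited data if $\re\lambda(\xi)/|\xi|$ is unbounded above (Theorems~\ref{thm:conv} and~\ref{thm:div}).
\item \emph{Gradient structure.} Equation \eqref{eq:main} is a Wasserstein gradient flow only if $\psi$ is Gaussian. This follows from a classification of all linear Wasserstein gradient flows (Theorem~\ref{thm:jko}).
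\item \emph{Entropy.} The Shannon entropy decreases for all data if and only if $\psi$ is self-decomposable. In that case all R\'enyi entropies decrease as well (Theorem~\ref{thm:ent}).
\end{itemize}
In particular, the Gaussian is the only L\'evy noise with a Wasserstein gradient structure, and it lies on the unstable side of the threshold. Normal inverse Gaussian and variance-gamma noise have no such structure, but they do give an infinitely deep DAE, and it decreases the entropy.

In Section~\ref{sec:dae}, we compute the initial velocity of a single DAE. In Section~\ref{sec:deep}, we study compositions. In Section~\ref{sec:wgf}, we turn to gradient flows and entropy. The proofs of the theorems are in the appendices.

\subsection{A short introduction to L\'evy noise}\label{sec:levy}

Write $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\dd x$ and $\jp{x}=(1+|x|^2)^{1/2}$. A \emph{L\'evy pair} $(A,\Pi)$ consists of a positive semidefinite matrix $A$ and a measure $\Pi$ on $\RR^m\setminus\{0\}$ with $\int|y|^2\Pi(\dd y)<\infty$. Its \emph{exponent} is
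\[
\psi(\xi)=\tfrac12\xi\cdot A\xi+\int\big(1-e^{-i\xi\cdot y}-i\xi\cdot y\big)\Pi(\dd y).
\]
The associated \emph{L\'evy noise} is the family of centered probability measures with $\widehat\nu_t=e^{-t\psi}$. It has covariance $t\Sigma$, where $\Sigma=A+\int yy^\top\Pi(\dd y)$, and it is Gaussian exactly when $\Pi=0$. We have $|\psi|+|\lambda|\le C|\xi|^2$, and $\lambda(\xi)=\xi\cdot\Sigma\xi+o(|\xi|^2)$ near the origin.

The noise is \emph{self-decomposable} if, for each $c\in(0,1)$, a vector $\eps\sim\nu_1$ has the law of $c\eps$ plus an independent vector. Let $\Pi_c$ be the image of $\Pi$ under $y\mapsto cy$. Self-decomposability is equivalent to each of the following conditions (\citealp[\S15, \S17]{Sato1999}; \citealp{JV1983}):
\begin{gather}
\Pi_c\le\Pi\quad\text{for all }c\in(0,1);\label{eq:sd1}\\
e^{-t\lambda}=\widehat\eta_t\quad\text{for probability measures }\eta_t,\ t\ge0.\label{eq:sd2}
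\end{gather}

\subsection{Related works}

The link between the Gaussian DAE and the score is due to \citet{Vincent2011} and \citet{Alain2014}, and the transport viewpoint was developed further by \citet{SM2019}. Composing Gaussian DAEs is the same as running blurring mean shift \citep{Cheng1995}. \citet{Smart2026} study the corresponding self-attention dynamics, and describe its connection with reverse diffusion as heuristic.

The one-layer formula \eqref{eq:tweedie} below is essentially known. \citet{RS2011} expressed the posterior mean through the corrupted density for general additive noise, and the underlying Stein identity is treated by \citet{AH2019}. Related fields drive generative models with L\'evy noise \citep{Yoon2023,HB2026}. Those models learn each velocity from the true noisy marginal, so the feedback studied here does not arise.

\citet{JKO1998} showed that Fokker--Planck equations are Wasserstein gradient flows. Equations with jumps have gradient structures for nonlocal geometries \citep{Erbar2014,BH2026}, and \citet{Sander2022} showed that the softmax attention field is not a Wasserstein gradient. We do not know of an earlier classification of the linear Wasserstein gradient flows.

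Our proofs use several classical tools. The last step of Theorem~\ref{thm:jko} repeats the computation of the first cohomology of vector fields with values in functions \citep[see][]{Fuks1986}. Theorem~\ref{thm:conv} adapts the Cauchy--Kovalevskaya argument to pushforward maps, with the majorant of \citet{Lax1953}. Theorem~\ref{thm:div} uses the principle that bounded solutions of an ill-posed problem can depend H\"older continuously on the data \citep{John1960}.

\section{DAE with arbitrary noise}\label{sec:dae}

\subsection{Training procedure and transport map}

Let $\cM$ be the set of smooth positive probability densities $\mu$ on $\RR^m$ with finite second moment such that every derivative of $\log\mu$ of order at least one is bounded. Let $(\nu_t)_{t>0}$ be any family of probability measures with
\begin{equation}\label{eq:noise}
\int y\,\nu_t(\dd y)=0,\qquad\int|y|^2\nu_t(\dd y)\le Ct.
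\end{equation}
Take independent $x\sim\mu\in\cM$ and $\eps\sim\nu_t$. The minimizer of $\EE|g(x+\eps)-x|^2$ over all maps $g$ is the posterior mean
\begin{equation}\label{eq:dae}
\Phi_t(x)=x-\frac{\int y\,\mu(x-y)\,\nu_t(\dd y)}{\int\mu(x-y)\,\nu_t(\dd y)}.
\end{equation}
We call it the DAE for $\mu$ and $\nu_t$, and write $\Phi_{t\sharp}\mu$ for the pushforward of $\mu$.

\subsection{Initial velocity of the transport map}

For a L\'evy pair, define the flux operator $J$ and the operator $\Lambda$ by
\begin{equation}\label{eq:J}
J\mu(x)=A\nabla\mu(x)-\int y\,\big[\mu(x-y)-\mu(x)\big]\Pi(\dd y),
\qquad\Lambda\mu=-\nabla\cdot J\mu.
\end{equation}
Their Fourier symbols are $i\nabla\psi$ and $\lambda$. They are bounded as maps $W^{1,1}\to L^1$ and $W^{2,1}\to L^1$, respectively.

\begin{thm}\label{thm:vel}
Assume \eqref{eq:noise}. Every sequence $t\to0$ has a subsequence and a L\'evy pair such that, along the subsequence and for all $\mu\in\cM$,
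\[
\frac{\Phi_t-\mathrm{id}}{t}\to\frac{J\mu}{\mu}\quad\text{pointwise and in }L^1(\mu),
\qquad
\frac{\Phi_{t\sharp}\mu-\mu}{t}\to\Lambda\mu\quad\text{as distributions}.
\]
Every L\'evy pair occurs.
\end{thm}

The proof is given in Appendix~\ref{app:vel}. The theorem supplies the correspondence that Sonoda and Murata asked for. The score is replaced by $J\mu/\mu$, and a potential $V$ moves the density in the same way exactly when $\nabla\cdot(\mu\nabla V)=\nabla\cdot J\mu$. If $\nu_t$ is the law of $\sqrt t\,\eps$ for a fixed $\eps$, then $\Pi=0$, whatever the shape of $\eps$. New dynamics come only from corruptions of order one that occur with probability of order $t$.

\subsection{Example: L\'evy DAE}

For L\'evy noise, put $P_t\mu=\nu_t*\mu$. The Fourier transform of $y\,\nu_t(\dd y)$ is $i\nabla\widehat\nu_t=-it\,e^{-t\psi}\nabla\psi$. Hence, for every $t>0$,
\begin{equation}\label{eq:tweedie}
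\Phi_t(x)=x+t\,\frac{JP_t\mu(x)}{P_t\mu(x)}.
\end{equation}
For standard Gaussian noise, $J=\nabla$ and \eqref{eq:tweedie} is Tweedie's formula.

\section{Deep L\'evy DAEs}\label{sec:deep}

Throughout this section the noise is a L\'evy noise that is \emph{light-tailed}, meaning that $\int|y|^2e^{\kappa_0|y|}\Pi(\dd y)<\infty$ for some $\kappa_0>0$. The norm $\|\cdot\|_{C^n}$ is the supremum over $\RR^m$ of all derivatives of order at most $n$.

\subsection{Composition of DAEs and the continuous DAE}

A \emph{schedule} is a list $\tau_0,\dots,\tau_{L-1}>0$. Put $t_\ell=\tau_0+\dots+\tau_{\ell-1}$ and $|\tau|=\max_\ell\tau_\ell$. Starting from $\mu^{(0)}=\mu_0$, let $\Phi^{(\ell)}$ be the DAE for $\mu^{(\ell)}$ and $\nu_{\tau_\ell}$, and set
\[
\mu^{(\ell+1)}=\Phi^{(\ell)}_\sharp\mu^{(\ell)},\qquad
\Phi_{0:\ell}=\Phi^{(\ell-1)}\circ\dots\circ\Phi^{(0)}.
\]

\begin{dfn}
A \emph{continuous DAE} on $[0,T]$ is a flow $\varphi_t$ of
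\[
\dot x=\frac{J\mu_t(x)}{\mu_t(x)},\qquad\mu_t=\varphi_{t\sharp}\mu_0\in\cM,
\]
whose velocity is bounded and continuous in $t$ for every norm $\|\cdot\|_{C^n}$.
\end{dfn}

Its continuity equation is $\partial_t\mu_t=\Lambda\mu_t$, which is \eqref{eq:main}. Thus $\widehat\mu_t=e^{t\lambda}\widehat\mu_0$, and the continuous DAE is unique if it exists.

\subsection{Convergence for Lipschitz exponents}

\begin{dfn}\label{dfn:an}
A density $\mu\in\cM$ is an \emph{analytic datum} if $\nabla\log\mu$ extends to a bounded holomorphic function on a tube around $\RR^m$ in $\mathbb C^m$, and $\mu(x-y)\le Ce^{\kappa|y|}\mu(x)$ for some $C$, some $\kappa<\kappa_0$ and all $x,y$.
\end{dfn}

Finite mixtures of Student distributions with finite variance are examples. The second condition says that the data have heavier tails than the noise.

\begin{thm}\label{thm:conv}
Suppose that $\nabla\psi$ is bounded and that $\mu_0$ is an analytic datum. There are $T,\tau_*>0$ such that the continuous DAE exists on $[0,T]$, and every schedule with $t_L\le T$ and $|\tau|\le\tau_*$ satisfies
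\[
\|\Phi_{0:L}-\varphi_{t_L}\|_{C^n}+\big\|\mu^{(L)}/\mu_{t_L}-1\big\|_{C^n}\le C_n|\tau|
\qquad\text{for all }n\ge0.
\]
The constants $C_n$ do not depend on the schedule.
\end{thm}

The proof is given in Appendix~\ref{app:conv}. Some analyticity is unavoidable in a theorem of this generality. If $\lambda(\xi)\sim|\xi|$, the mere existence of the continuous DAE gives $|\widehat\mu_0|\le e^{-T\re\lambda}$, so $\mu_0$ is holomorphic in a tube of width $T$.

A deep DAE can therefore remove a corruption exactly without seeing clean data. The training noise is in general different from the noise to be removed.

\begin{cor}\label{cor:deconv}
Let $\eta_t$ be a light-tailed L\'evy noise with Lipschitz exponent $\lambda$, and let $\mu_*$ be an analytic datum. Train with the noise of exponent $\psi(\xi)=\int_0^1\lambda(s\xi)\,\dd s/s$. There is $T>0$ such that, for $t\le T$, every sufficiently fine schedule with $t_L=t$, started from $\mu_0=\eta_t*\mu_*$, satisfies $\sup|\mu^{(L)}/\mu_*-1|\le C|\tau|$.
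\end{cor}

\subsection{Divergence for superlinear exponents}

If $\re\lambda$ grows superlinearly, \eqref{eq:main} has no solution for some analytic data. We show that the layers also fail on data for which \eqref{eq:main} is well-posed.

Fix $b>0$. Let $E$ be the Banach space of continuous complex functions $f$ with finite norm $\sup\jp{x}^{m+3}|f(x)|$ and with $\widehat f$ supported in $\{|\xi|\le b\}$. Let $E_+$ consist of the real $f\in E$ with $\inf\jp{x}^{m+3}f(x)>0$. This is a nonempty open cone in the real part of $E$. Since \eqref{eq:dae} does not depend on normalization, its elements represent data distributions. They are analytic data. Moreover, $\Lambda$ is a bounded operator on $E$, so each of them has a continuous DAE for a positive time. These facts are checked in Appendix~\ref{app:div}.

\begin{thm}\label{thm:div}
Suppose that $\sup_{\xi\neq0}\re\lambda(\xi)/|\xi|=\infty$, and use the constant step $\tau=1/N$. For all $\mu_0\in E_+$ outside a meager set, and for every $T>0$,
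\[
\limsup_{N\to\infty}\ \max_{\ell\le TN}\big\|\log(\mu^{(\ell)}/\mu_0)\big\|_{C^4}=\infty.
\]
In particular, $\max_{\ell\le TN}\|\Phi_{0:\ell}-\varphi_{t_\ell}\|_{C^5}$ does not tend to zero for any $T$ in the interval of existence.
\end{thm}

Here the maximum is infinite by convention if some $\mu^{(\ell)}$ has no positive $C^4$ density. The mechanism is as follows. The denominator in \eqref{eq:tweedie} creates frequencies $\xi$ outside the band, with amplitude at least of order $\tau e^{-C|\xi|}$. The subsequent layers multiply them by $e^{t\re\lambda(\xi)}$, and this factor wins when $\re\lambda$ is superlinear. The proof is given in Appendix~\ref{app:div}.

\begin{cor}\label{cor:threshold}
For isotropic self-decomposable noise, the following are equivalent.
\begin{enumerate}
\item[(a)] $\psi(\xi)=O(|\xi|)$.
\item[(b)] For every analytic datum there is $T>0$ such that, as $|\tau|\to0$, the compositions converge to a continuous DAE in every $C^n$, uniformly on $[0,T]$.
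\item[(c)] The same holds for every datum in $E_+$.
\end{enumerate}
\end{cor}

\begin{proof}
By isotropy and \eqref{eq:sd2}, $\lambda$ is a real L\'evy exponent. Hence $\lambda\ge0$ and $\sqrt\lambda$ is subadditive, so $\lambda(\xi)\le2\lambda(s\xi)+2\lambda((1-s)\xi)$. Integrating over $s\in(0,1)$ gives
\[
\lambda(\xi)\le4\int_0^1\lambda(s\xi)\frac{\dd s}{s}=4\psi(\xi).
\]
Isotropy also gives $|\nabla\psi|=\lambda/|\xi|$. If (a) holds, then $\nabla\psi$ is bounded, and Theorem~\ref{thm:conv} gives (b), which implies (c). If (a) fails, then $\lambda/|\xi|$ is unbounded, and Theorem~\ref{thm:div} with Baire's theorem contradicts (c).
\end{proof}

\section{Wasserstein gradient flow}\label{sec:wgf}

Let $G(x)$ be a smooth field of positive definite matrices, the inverse of a Riemannian metric on $\RR^m$. The usual Wasserstein space corresponds to $G=I$. A functional $\cF:\cM\to\RR$ has \emph{first variation} $U_\mu\in C^1(\RR^m)$ at $\mu$ if
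\[
\frac{\dd}{\dd s}\cF[\mu_s]\Big|_{s=0}=\int U_\mu\,\partial_s\mu_s\big|_{s=0}\,\dd x
\]
for every smooth path in $\cM$ through $\mu$ that equals $\mu$ outside a compact set. Its Wasserstein gradient flow is $\partial_t\mu=\nabla\cdot(\mu G\nabla U_\mu)$. We do not assume that $\cF$ is local or convex, or that $U_\mu$ depends continuously on $\mu$.

\subsection{Linear gradient flows}

We write a linear evolution equation in the weak form $\frac{\dd}{\dd t}\int f\,\dd\mu=\int\cL f\,\dd\mu$.

\begin{thm}[Converse to the Jordan--Kinderlehrer--Otto theorem]\label{thm:jko}
Let $\cL$ map $C_c^\infty(\RR^m)$ to bounded smooth functions. Suppose that $\cF$ has a first variation at every $\mu\in\cM$, and that
\begin{equation}\label{eq:gf}
\int\cL f\,\dd\mu=-\int\nabla f\cdot G\nabla U_\mu\,\dd\mu
\qquad\text{for all }f\in C_c^\infty,\ \mu\in\cM.
\end{equation}
Then there are a constant $c\in\RR$ and a smooth function $V$ such that
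\[
\nabla U_\mu=c\nabla\log\mu+\nabla V,\qquad
\cL f=c\,\nabla\cdot(G\nabla f)-\nabla V\cdot G\nabla f.
\]
That is, $\cF$ has the first variation of the free energy $c\int\mu\log\mu+\int V\mu$.
\end{thm}

The proof is given in Appendix~\ref{app:jko}. It shows that the derivative of $\cF$ along vector fields defines a Lie algebra cocycle. Up to a potential, the only such cocycle is a multiple of the divergence, and the divergence is the derivative of the entropy. No locality is assumed for $\cL$. For example, the theorem shows that the fractional heat equation is not a Wasserstein gradient flow in the sense of \eqref{eq:gf}, for any $\cF$ and any $G$.

Let $\cH[\mu]=-\int\mu\log\mu$ be the Shannon entropy.

\begin{cor}\label{cor:gauss}
For a nonzero L\'evy pair, $\partial_t\mu=\Lambda\mu$ is a Wasserstein gradient flow for some $\cF$ and $G$ if and only if $\Pi=0$ and $A$ is invertible. In that case $G$ is a constant multiple of $A$, and $\cF$ has the first variation of a positive multiple of $\cH$.
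\end{cor}

\begin{proof}
Here $\cL f(x)=-\tr(A\nabla^2f(x))-\int y\cdot[\nabla f(x+y)-\nabla f(x)]\Pi(\dd y)$. If \eqref{eq:gf} holds, then $\cL$ is local by Theorem~\ref{thm:jko}. So $\int y\cdot\nabla f\,\dd\Pi=0$ for all $f\in C_c^\infty(\RR^m\setminus\{0\})$. This says that $\Pi$ is invariant under dilations. Its second moment is finite, so $\Pi=0$. Comparing coefficients gives $A=-cG$ with $c<0$, and then $\nabla V=0$. For the converse, take $G=A$ and $\cF=\cH$.
\end{proof}

The linearity used here is a consequence of training with the squared loss. For any corruption $x\mapsto\tx$ that is chosen independently of $\mu$, additive or not,
\[
\EE\big[\nabla f(\tx)\cdot(\Phi_t(\tx)-\tx)\big]=t\int\cL_tf\,\dd\mu,\qquad
\cL_tf(x):=\tfrac1t\,\EE\big[\nabla f(\tx)\cdot(x-\tx)\mid x\big].
\]
Whenever $\cL_tf$ converges boundedly to a smooth function, Theorem~\ref{thm:jko} applies to the limiting flux.

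\subsection{Shannon and R\'enyi entropies}

Although the R\'enyi entropy is never the potential of \eqref{eq:main}, it can still be a Lyapunov functional. The velocity $J\mu/\mu$ decreases $\cH$ at the rate
\[
\mathcal I[\mu]:=\int\nabla\log\mu\cdot J\mu\,\dd x,
\]
which is the Fisher information when the noise is standard Gaussian.

\begin{thm}\label{thm:ent}
We have $\mathcal I[\mu]\ge0$ for all $\mu\in\cM$ if and only if the L\'evy noise is self-decomposable. In that case every continuous DAE satisfies $\mu_s=\eta_{t-s}*\mu_t$ for $s\le t$, with $\eta$ as in \eqref{eq:sd2}. Consequently, $\int F(\mu_t)\dd x$ is nondecreasing for every convex $F$ for which the integrals converge, and the R\'enyi entropies of all positive orders are nonincreasing.
\end{thm}

The proof is given in Appendix~\ref{app:ent}.

\subsection{Example: a family of noises with the same covariance}

Consider the exponents
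\[
\psi_\alpha(\xi)=\frac{\jp{\xi}^\alpha-1}{\alpha}\quad(0<\alpha\le2),\qquad\psi_0(\xi)=\log\jp{\xi}.
\]
Each has covariance $tI$ and light tails, and $\lambda(\xi)=|\xi|^2\jp{\xi}^{\alpha-2}$. For $\alpha<2$, the density of $\Pi$ is proportional to
\[
|y|^{-m-\alpha}\int_0^\infty s^{-1-(m+\alpha)/2}e^{-1/(4s)-s|y|^2}\dd s.
\]
Its product with $|y|^m$ decreases along rays, so \eqref{eq:sd1} holds. In contrast, a nonzero finite $\Pi$ has bounded $\nabla\psi$ and violates \eqref{eq:sd1}: the measures $\Pi_c$ and $\Pi$ have the same mass and different second moments. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Noise & Smooth depth & Wasserstein & Entropy always\\
& limit & gradient flow & decreases\\
\midrule
Gaussian ($\alpha=2$) & no & yes & yes\\
$1<\alpha<2$ & no & no & yes\\
Normal inverse Gaussian ($\alpha=1$) & yes & no & yes\\
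$0<\alpha<1$, variance-gamma ($\alpha=0$) & yes & no & yes\\
Light-tailed compound Poisson & yes & no & no\\
\bottomrule
\end{tabular}
\caption{The three assertions for standard noises. The depth limit is meant in the sense of Corollary~\ref{cor:threshold}(b).}
\label{tab}
\end{table}

\section{Discussion}

A continuous DAE with additive noise is characterized by a L\'evy exponent, and only in the Gaussian case by a potential on Wasserstein space. What survives of the conjecture of Sonoda and Murata is the Lyapunov property. For self-decomposable noise, the flow reverses the L\'evy process with exponent $\xi\cdot\nabla\psi$, and so it decreases all R\'enyi entropies at once. Whether the layers follow this flow depends on the growth of the exponent at high frequency, which the covariance of the noise does not detect.

The results on depth have limitations. Theorem~\ref{thm:conv} is local in time, and we have not determined the maximal time of convergence. Theorem~\ref{thm:div} excludes smooth convergence, but not convergence in a weaker topology. Both concern noises that form a convolution semigroup. Finally, outside the class of Corollary~\ref{cor:threshold}, $\nabla\psi$ may be unbounded while $\re\lambda\le C|\xi|$, and we leave that case open.

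\appendix

\section{Proof of Theorem~\ref{thm:vel}}\label{app:vel}

The matrix measures $\Gamma_t=t^{-1}yy^\top\nu_t(\dd y)$ have bounded mass. Along a subsequence they converge to a measure $\Gamma$ against continuous functions vanishing at infinity. Put $A=\Gamma(\{0\})$, and put $\Pi=|y|^{-2}\tr\Gamma$ away from the origin. Then $\nu_t/t\to\Pi$ vaguely away from the origin, so $\Gamma=A\delta_0+yy^\top\Pi$.

Since $\nu_t$ is centered,
\begin{align*}
J_t\mu(x):=-\frac1t\int y\,\mu(x-y)\nu_t(\dd y)
&=-\frac1t\int y\,[\mu(x-y)-\mu(x)]\nu_t(\dd y)\\
&=\int\Gamma_t(\dd y)\int_0^1\nabla\mu(x-sy)\dd s.
\end{align*}
The inner integral is continuous in $y$. It vanishes at infinity because $\nabla\mu$ does. Thus $J_t\mu\to J\mu$ pointwise.

In the last two integrals, the region $|y|\le R$ contributes at most $C_R\,\mu(x)$, because $\log\mu$ is Lipschitz. The region $|y|>R$ contributes a function of $L^1$ norm at most $2t^{-1}\int_{|y|>R}|y|\,\dd\nu_t\le C/R$. By Vitali's theorem, $J_t\mu\to J\mu$ in $L^1$.

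The ratio $\mu/(\nu_t*\mu)$ tends to one pointwise, and it is at most $e^{C\sqrt t}$ by Jensen's inequality. Hence $\mu\,(\Phi_t-\mathrm{id})/t\to J\mu$ pointwise and in $L^1$. For $f\in C_c^\infty$, it follows that
\[
\frac1t\int(f\circ\Phi_t-f)\,\dd\mu
=\int\!\!\int_0^1\nabla f\big(x+s(\Phi_t(x)-x)\big)\cdot\frac{\Phi_t(x)-x}{t}\,\dd s\,\dd\mu
\to\int\nabla f\cdot J\mu\,\dd x.
\]
Every pair is realized by its own L\'evy noise, since then $J_t=JP_t$ by \eqref{eq:tweedie}. \qed

\section{Proof of Theorem~\ref{thm:conv} and Corollary~\ref{cor:deconv}}\label{app:conv}

We first record a moment bound, valid for every light-tailed L\'evy noise. For $|u|=\kappa_0$ and $\tau\le1$, the L\'evy--Khintchine formula gives $\int(e^{u\cdot y}-1)\nu_\tau(\dd y)\le C\tau$. If $\kappa<\kappa_0$, the average of $e^{u\cdot y}-1$ over $|u|=\kappa_0$ is at least $c|y|^2e^{\kappa|y|}$. Therefore
\begin{equation}\label{eq:mom}
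\int|y|^2e^{\kappa|y|}\nu_\tau(\dd y)\le C\tau,\qquad
\int|y|e^{\kappa|y|}\nu_\tau(\dd y)\le C\sqrt\tau.
\end{equation}

Now assume that $\nabla\psi$ is bounded. Then $A=0$, since $\re\psi\ge\frac12\xi\cdot A\xi$. Put $w=\mu_0$, and let the tube in Definition~\ref{dfn:an} be $\{\max_i|\mathrm{Im}\,z_i|<2r\}$.

\paragraph{Step 1: norms.}
Let $\|h\|$ be a constant multiple of $\sup_x\|h\|_{H^m(B(x,1))}$. By Sobolev embedding, we can choose the constant so that $\sup|h|\le\|h\|$ and $\|gh\|\le\|g\|\|h\|$. Let
\[
\theta(z)=\frac1{16}\sum_{n\ge0}\frac{(z/r)^n}{(n+1)^2}.
\]
We have $\theta^2\le\theta$ and $\theta\le4r\theta'$ coefficient by coefficient. The first inequality follows from $\sum_{k=0}^n(k+1)^{-2}(n-k+1)^{-2}\le16(n+1)^{-2}$. Also $\theta<1$ on $[0,r]$. For $0\le a\le r/2$ and $j\ge0$, define
\[
|h|_{a,j}=\sup_\beta\frac{\|\partial^\beta h\|}{\theta^{(|\beta|+j)}(a)}.
\]
These norms are translation invariant and nonincreasing in $a$. They satisfy
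\begin{equation}\label{eq:rules}
|gh|_{a,j}\le|g|_{a,0}|h|_{a,j},\qquad
|\partial_ih|_{a,j+1}\le|h|_{a,j},\qquad
|h|_{a,j+1}\le4r|h|_{a,j}.
\end{equation}
For the first rule, use Leibniz's formula and $\sum_k\binom nk\theta^{(k)}\theta^{(n-k+j)}\le(\theta^2)^{(n+j)}\le\theta^{(n+j)}$. Taylor's formula for the derivatives of $\theta$ gives, for $a+d\le r/2$,
\begin{equation}\label{eq:taylor}
|h_j|_{a,j+k}\le K\frac{d^j}{j!}\ \text{ for all }j\ge0
\quad\Longrightarrow\quad
\Big|\sum_{j\geq0}h_j\Big|_{a+d,k}\le K.
\end{equation}
The series converges uniformly, together with each derivative. All constants below are independent of $a$, $j$ and $\tau$.

\paragraph{Step 2: the operators.}
By Cauchy's estimates, a function $h$ holomorphic on the tube satisfies $|h|_{a,0}\le C\sup_{\text{tube}}|h|$. This applies to $\nabla\log w$. The function $\log w$ also extends to the tube, and $\log w(z)-\log w(\re z)$ is bounded there. Hence $w_y:=w(\cdot-y)/w$ satisfies
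\begin{equation}\label{eq:wy}
|w_y|_{a,0}\le Ce^{\kappa|y|},\qquad|w_y-1|_{a,0}\le C|y|e^{\kappa|y|}.
\end{equation}

Next, $J$ is bounded for $\|\cdot\|$. The jumps $|y|>1$ give convolution with a finite measure. The remaining part has a bounded symbol and a kernel supported in the unit ball. By Plancherel's theorem and a cutoff, it maps $L^2(B(x,3))$ to $L^2(B(x,1))$ with a bound independent of $x$. Since $J$ commutes with derivatives, it is bounded for $\|\cdot\|$ and for every $|\cdot|_{a,j}$.

Conjugate the operators by $w$:
\begin{align*}
D_ih&:=w^{-1}\partial_i(wh)=\partial_ih+h\,\partial_i\log w,\\
\tJ h&:=w^{-1}J(wh)=Jh-\int y\,(w_y-1)\,h(\cdot-y)\,\Pi(\dd y),\\
\tP h&:=w^{-1}P_\tau(wh)=\int w_y\,h(\cdot-y)\,\nu_\tau(\dd y),
\end{align*}
and $\tL=-\sum_iD_i\tJ_i$. By \eqref{eq:rules} and \eqref{eq:wy},
\begin{equation}\label{eq:ops}
|D_ih|_{a,j+1}\le C_1|h|_{a,j},\qquad|\tJ_ih|_{a,j}\le C_1|h|_{a,j}.
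\end{equation}

Let $\cB_a$ be the set of real $f$ with $|f-1|_{a,0}\le1/4$. Such $f$ satisfy $f\ge3/4$ and $|f|_{a,0}\le C_0$, for a constant $C_0\ge1$. By \eqref{eq:mom} and \eqref{eq:wy},
\[
|\tP f-1|_{a,0}\le\tfrac14+C\sqrt\tau\le\tfrac12\qquad(f\in\cB_a,\ \tau\le\tau_*).
\]
By \eqref{eq:tweedie}, the DAE for $\mu=wf$ is $\Phi=\mathrm{id}+\tau v$ with $v=\tJ\tP f/\tP f$. Expanding $1/\tP f$ in a geometric series and enlarging $C_1$, we obtain $|v_i|_{a,0}\le C_1$.

\paragraph{Step 3: one layer maps $\cB_a$ into $\cB_{a+B\tau}$.}
Put $B=4mC_0C_1^2$, and assume $a+B\tau\le r/2$. For $j\ge1$, set
\[
h_j=\frac{(-\tau)^j}{j!}\sum_{i_1,\dots,i_j}D_{i_1}\cdots D_{i_j}\big(v_{i_1}\cdots v_{i_j}f\big).
\]
By \eqref{eq:rules} and \eqref{eq:ops},
\begin{equation}\label{eq:hj}
\max\Big\{|h_j|_{a,j},\ \frac{\tau^j}{j!}|\tL^jf|_{a,j}\Big\}
\le C_0\frac{(mC_1^2\tau)^j}{j!}\le\frac14\frac{(B\tau)^j}{j!}.
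\end{equation}
Apply \eqref{eq:taylor} with $h_0=f-1$. It shows that $f_+:=f+\sum_{j\ge1}h_j$ belongs to $\cB_{a+B\tau}$. The series for $wf_+$ converges in $L^1$, and its Fourier transform is
\[
\sum_{j\ge0}\frac{(-i\tau)^j}{j!}\int e^{-i\xi\cdot x}(\xi\cdot v)^j\,\dd\mu
=\int e^{-i\xi\cdot\Phi(x)}\dd\mu.
\]
Thus $wf_+=\Phi_\sharp\mu$. Put $T=r/(4B)$. By induction, $f_\ell:=\mu^{(\ell)}/w$ belongs to $\cB_{Bt_\ell}$ whenever $t_\ell\le T$.

\paragraph{Step 4: the continuous DAE.}
Define $e^{t\tL}$ by its power series. By \eqref{eq:taylor}, \eqref{eq:ops} and \eqref{eq:hj}, for $a+B|t|\le r/2$,
\begin{equation}\label{eq:semi}
|e^{t\tL}h|_{a+B|t|,k}\le|h|_{a,k},\qquad e^{t\tL}\cB_a\subset\cB_{a+B|t|}.
\end{equation}
The Fourier transform of $w\,e^{t\tL}h$ is $e^{t\lambda}\widehat{wh}$, which gives the group law. Put $f(t)=e^{t\tL}1$ and $\mu_t=wf(t)$ for $0\le t\le T$. Then $\mu_t\in\cM$ and $\partial_t\mu_t=-\nabla\cdot(\mu_tv_t)$, where $v_t=\tJ f(t)/f(t)$. In every $C^n$, the field $v_t$ is bounded and Lipschitz in $t$. Its flow transports $\mu_0$ to $\mu_t$, and is the continuous DAE.

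\paragraph{Step 5: the error.}
Let $f\in\cB_a$ and $p=\tP f-f$. Since $\nu_\tau$ is centered, Taylor's formula for $wf$ gives
\[
p=\int\!\!\int_0^1(1-s)\,w_{sy}\,\big((y\cdot D)^2f\big)(\cdot-sy)\,\dd s\,\nu_\tau(\dd y).
\]
Hence $|p|_{a,2}\le C\tau$. Since $v_if=\tJ_if+\tJ_ip-v_ip$,
\[
f_+-e^{\tau\tL}f=-\tau\sum_iD_i(\tJ_ip-v_ip)+\sum_{j\ge2}\Big(h_j-\frac{\tau^j}{j!}\tL^jf\Big).
\]
The first term is $O(\tau^2)$ in $|\cdot|_{a,3}$. The second is $O(\tau^2)$ in $|\cdot|_{a+B\tau,2}$, by \eqref{eq:hj} and \eqref{eq:taylor} with $k=2$. Both are therefore $O(\tau^2)$ in $|\cdot|_{a+B\tau,3}$. With \eqref{eq:semi}, this gives
\[
|f_{\ell+1}-f(t_{\ell+1})|_{Bt_{\ell+1},3}\le|f_\ell-f(t_\ell)|_{Bt_\ell,3}+C\tau_\ell^2.
\]
Summing, we obtain $|f_\ell-f(t_\ell)|_{r/2,3}\le C|\tau|$. This proves the estimate for the densities.

Together with the bound on $p$ and \eqref{eq:ops}, it also shows that the velocity of layer $\ell$ differs from $v_{t_\ell}$ by $O(|\tau|)$ in every $C^n$. The composition is thus Euler's method for the fixed smooth field $v_t$, perturbed by $O(|\tau|)$. The discrete Gronwall inequality, applied to the trajectories and successively to their spatial derivatives, proves the estimate for the maps. \qed

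\paragraph{Proof of Corollary~\ref{cor:deconv}.}
Let $\Pi'$ be the jump measure of $\eta$. Then $\psi$ is the exponent of the pair $(0,\int_0^1\Pi'_s\,\dd s/s)$, which is light-tailed with the same $\kappa_0$. Also $\xi\cdot\nabla\psi=\lambda$, and $\nabla\psi(\xi)=\int_0^1\nabla\lambda(s\xi)\dd s$ is bounded.

Run the preceding proof with $w=\mu_*$. By \eqref{eq:semi}, the initial ratio $f_0=\mu_0/w=e^{-t\tL}1$ belongs to $\cB_{Bt}$. Steps 3--5 apply with $a$ running from $Bt$ to $2Bt\le r/2$. The limiting ratio at time $t$ is $e^{t\tL}f_0=1$. \qed

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

\paragraph{Preliminaries.}
Choose $\chi\neq0$ with $\widehat\chi\in C_c^\infty(B(0,b/4))$. Let $w$ be $\jp{\cdot}^{-m-3}*|\chi|^2$, normalized to have integral one. Then $w$ is comparable to $\jp{x}^{-m-3}$ and has spectrum in $B(0,b/2)$. In particular, $w\in E_+$.

There is one Schwartz function $k$ with $f=k*f$ for all $f\in E$, so derivatives are bounded operators on $E$. Let $\Psi$ be the operator with symbol $\psi$, so that $\partial_tP_t=-\Psi P_t$. Taylor's formula in the integrals defining $J$, $\Psi$ and $\Lambda$ shows that they preserve bounds of the form $O(w)$, at the cost of one, two and two derivatives, respectively. They are therefore bounded on $E$. By \eqref{eq:mom}, the operators $P_t$ with $t\le1$ also preserve such bounds.

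For $f\in E_+$, the Taylor series gives $|f(x+iy)-f(x)|\le C_f(e^{C|y|}-1)f(x)$. So the normalization of $f$ is an analytic datum. For small $t$, we have $e^{t\Lambda}f\in E_+$, and the corresponding velocity is bounded in every $C^n$. This gives the continuous DAE.

Let $S_M$ be the set of $\mu_0\in E_+$ such that
\begin{equation}\label{eq:SM}
\|\log(\mu^{(\ell)}/w)\|_{C^4}\le M\qquad\text{for all }N\ge M,\ \ell\le N/M.
\end{equation}
Every datum that violates the first assertion of the theorem lies in some $S_M$ with $M\in\mathbb N$. It suffices to show that each $S_M$ is nowhere dense.

Suppose that $S_M$ is dense in a real ball $O\subset E_+$. Shrink $O$ and choose $0<T\le1/(2M)$ so that $\mu_t=e^{t\Lambda}\mu_0$ satisfies $cw\le\mu_t\le Cw$ for all $\mu_0\in O$ and $0\le t\le2T$. Constants below are uniform in $\mu_0$, $N$, $\ell$ and $\xi$.

Choose $\xi_n$ with $\sigma_n:=\re\lambda(\xi_n)$ satisfying $\sigma_n/|\xi_n|\to\infty$. The exponent depends only on the projection of $\xi$ onto the range of $\Sigma$, so we may take $\xi_n$ in that range. Since $|\lambda|\le C|\xi|^2$, we have $|\xi_n|\to\infty$. Call a sequence \emph{negligible} if it is $O(e^{-c\sigma_n})$ for some $c>0$. Multiplication by $e^{C|\xi_n|}$ preserves this property.

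\paragraph{Step 1: expansion of one layer.}
Let $\mu$ satisfy the bound in \eqref{eq:SM}, and let $\tau$ be small. Then
\[
P_\tau\mu=\mu-\tau\Psi\mu+O(\tau^2w),\qquad
v:=\frac{JP_\tau\mu}{P_\tau\mu}=\frac{J\mu}{\mu}+O(\tau).
\]
Consequently,
\[
v\mu=JP_\tau\mu+v(\mu-P_\tau\mu)=JP_\tau\mu+\tau\frac{J\mu\,\Psi\mu}{\mu}+O(\tau^2w).
\]
The pushforward $\mu^+$ has Fourier transform $\int e^{-i\xi\cdot x}e^{-i\tau\xi\cdot v}\mu\,\dd x$. Expanding the second exponential, we find
\begin{equation}\label{eq:exp}
\widehat{\mu^+}(\xi)=\big(1+\tau\lambda e^{-\tau\psi}\big)\widehat\mu(\xi)+\tau^2q_\xi[\mu]+O(\tau^3\jp{\xi}^3),
\end{equation}
where
\[
q_\xi[\mu]:=-\int e^{-i\xi\cdot x}\,
\frac{i(\xi\cdot J\mu)\,\Psi\mu+\frac12(\xi\cdot J\mu)^2}{\mu}\,\dd x.
\]
Suppose that $\mu,\mu'\ge cw$ and that their derivatives up to order two are $O(w)$. Then
\begin{equation}\label{eq:qlip}
|q_\xi[\mu]|\le C\jp{\xi}^2,\qquad
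|q_\xi[\mu]-q_\xi[\mu']|\le C\jp{\xi}^2\|\mu-\mu'\|_{W^{2,1}}.
\end{equation}
Also, $1+\tau\lambda e^{-\tau\psi}=e^{\tau\lambda}+O(\tau^2\jp{\xi}^4)$ when $\tau\jp{\xi}^2\le1$.

\paragraph{Step 2: boundedness gives a rate of convergence.}
Let $\mu_0\in S_M\cap O$, and put $g_\ell=\mu^{(\ell)}-\mu_{t_\ell}$. For $t_\ell\le2T$, the derivatives of $g_\ell$ up to order four are $O(w)$. In particular, $|\widehat g_\ell|\le C$. If $\tau\jp{\xi}^2\le1$, then
\[
\widehat g_{\ell+1}=e^{\tau\lambda}\widehat g_\ell+O(\tau^2\jp{\xi}^4),\qquad\widehat g_0=0.
\]
Fix $\ell$ with $t_\ell\le T$. If $e^{t_\ell\re\lambda(\xi)}\le\tau^{-1/2}$, sum this recursion forward from $0$ to $\ell$. Otherwise $\re\lambda(\xi)>0$, and we sum it backward from $2\ell$ to $\ell$. In both cases,
\[
|\widehat g_\ell(\xi)|\le C\sqrt\tau\,\jp{\xi}^4.
\]
This bound is trivial when $\tau\jp{\xi}^2>1$. Hence $\|g_\ell\|_{H^{-m-4}}\le C\sqrt\tau$. Interpolation with the $H^4$ bound gives $\|g_\ell\|_{H^2}\le C\tau^{1/(m+8)}$. Splitting space at radius $R\ge1$ gives $\|g_\ell\|_{W^{2,1}}\le CR^{m/2}\|g_\ell\|_{H^2}+CR^{-3}$. Optimizing $R$, we find $\gamma\in(0,1)$ with
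\begin{equation}\label{eq:holder}
\|g_\ell\|_{W^{2,1}}\le C\tau^\gamma\qquad(t_\ell\le T).
\end{equation}

\paragraph{Step 3: the accumulated forcing is negligible.}
Take $\xi=\xi_n$ and $N=\lceil e^{T\sigma_n/2}\rceil$. For large $n$, we have $|\xi|>b$ and $\tau\jp{\xi}^2\le1$. Since $\widehat\mu_t(\xi)=0$, \eqref{eq:exp}--\eqref{eq:holder} give
\[
\widehat g_{\ell+1}(\xi)=e^{\tau\lambda}\widehat g_\ell(\xi)+\tau^2q_\xi[\mu_{t_\ell}]+O(\tau^{2+\gamma}|\xi|^4).
\]
Define
\[
Q_n[\mu_0]=\int_0^Te^{-t\lambda(\xi_n)}q_{\xi_n}[\mu_t]\,\dd t.
\]
The integrand has Lipschitz constant $O(|\xi_n|^4)$ in $t$. Multiply the recursion by $e^{-t_{\ell+1}\lambda}$, sum over $\ell<\lfloor TN\rfloor$, and compare the Riemann sum with the integral. This yields
\[
|Q_n[\mu_0]|\le C\tau^{-1}e^{-T\sigma_n}+C\tau^\gamma|\xi_n|^4\le Ce^{-c_1\sigma_n}
\]
for some $c_1>0$. Since $Q_n$ is continuous, the bound holds on all of $O$.

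Let $O'$ be the concentric ball of half the radius, and let $h=e^{-c_1\sigma_n/2}$. For $\mu_0\in O'$ and large $n$, we have $\mu_h\in O$, and
\begin{align*}
Q_n[\mu_0]-e^{-h\lambda}Q_n[\mu_h]
&=\Big(\int_0^h-\int_T^{T+h}\Big)e^{-t\lambda}q_{\xi_n}[\mu_t]\,\dd t\\
&=h\,q_{\xi_n}[\mu_0]+O\big(h^2|\xi_n|^4+h|\xi_n|^2e^{-T\sigma_n}\big).
\end{align*}
Dividing by $h$ shows that $\sup_{O'}|q_{\xi_n}|$ is negligible.

\paragraph{Step 4: propagation to complex data.}
The functional $q_\xi$ is holomorphic on $\{\mu\in E:\inf\re\mu/w>0\}$. It is bounded by $C_K\jp{\xi}^2$ on the convex set
\[
\Omega_K=\{\mu\in E:\ |\mu|\le Kw,\ \re\mu\ge w/K\}.
\]
We use the two-constants theorem \citep[\S4.3]{Ransford1995} in the following form. Let $D\subset\mathbb C$ be a bounded convex domain, $I\subset D$ a compact segment, and $z_0\in D$. There is $\omega\in(0,1]$ such that every bounded holomorphic $F$ on $D$ satisfies
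\[
|F(z_0)|\le(\sup_I|F|)^\omega(\sup_D|F|)^{1-\omega}.
\]

Let $\bar\mu$ be the center of $O'$. First take $F(z)=q_{\xi_n}[\bar\mu+f+zg]$, where $f,g\in E$ are real and small. Use $D=\{|z|<2\}$, $I=[-1,1]$ and $z_0=i$. It follows that $q_{\xi_n}$ is uniformly negligible on a complex ball around $\bar\mu$.

Next, let $K$ be so large that $\bar\mu\in\Omega_K$. For $\mu\in\Omega_K$, take $F(z)=q_{\xi_n}[\bar\mu+z(\mu-\bar\mu)]$. Use a thin neighborhood $D$ of $[0,1]$, a short segment $I$ at the origin, and $z_0=1$. These can be chosen independently of $\mu$, so that $D$ is mapped into $\Omega_{2K}$ and $I$ into the complex ball. We conclude that
\begin{equation}\label{eq:neg}
\sup_{\Omega_K}|q_{\xi_n}|\ \text{ is negligible for every }K.
\end{equation}

\paragraph{Step 5: a Taylor coefficient that is not negligible.}
Since $\lambda(\zeta)=\zeta\cdot\Sigma\zeta+o(|\zeta|^2)$, there are $0<r_0\le b/2$ and $c_2>0$ such that $|\lambda(\zeta)|\ge c_2$ whenever $\zeta$ is in the range of $\Sigma$ and $r_0/2\le|\zeta|\le r_0$. Put $k=\lceil|\xi_n|/r_0\rceil$ and $\zeta=\xi_n/k$. For large $n$, this $\zeta$ lies in that set.

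Let $u(x)=\delta^mw(\delta x)$ with small $\delta$, and let $e_\zeta(x)=e^{i\zeta\cdot x}$. For a Fourier multiplier $S$, write
\[
d_S=\frac{S(ue_\zeta)}{ue_\zeta}-\frac{Su}{u}.
\]
We have $|\nabla\log u|\le C\delta$ and $|u(x-y)/u(x)-1|\le e^{C\delta|y|}-1$. So \eqref{eq:J} gives $d_{\zeta\cdot J}=i\lambda(\zeta)+O(\delta)$, uniformly in $x$ and in $|\zeta|\le b$. Fix $\delta$ so small that
\[
\Big|\int u\,d_{\zeta\cdot J}^{\,2}\,\dd x\Big|\ge c_2^2/2.
\]
The function $d_\Psi$ is bounded uniformly in $x$ and $\zeta$.

The functions $\mu^z=u(1+ze_\zeta)$ with $|z|\le1/2$ lie in one set $\Omega_K$, independent of $n$. For $k\ge2$, the coefficient of $Z^k$ in $(a_0+a_1Z)(a_0'+a_1'Z)/(1+Z)$ is $(-1)^k(a_1-a_0)(a_1'-a_0')$. Hence the coefficient of $z^k$ in $S\mu^z\,S'\mu^z/\mu^z$ is $(-1)^ke_{k\zeta}\,u\,d_Sd_{S'}$. Because $\xi_n=k\zeta$, the coefficient of $z^k$ in $q_{\xi_n}[\mu^z]$ is
\[
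(-1)^{k+1}\Big(\frac{k^2}{2}\int u\,d_{\zeta\cdot J}^{\,2}\,\dd x+ik\int u\,d_{\zeta\cdot J}\,d_\Psi\,\dd x\Big).
\]
Its modulus tends to infinity. On the other hand, Cauchy's estimate bounds it by $2^k\sup_{\Omega_K}|q_{\xi_n}|$. This tends to zero by \eqref{eq:neg}, since $k=O(|\xi_n|)$. The contradiction shows that $S_M$ is nowhere dense.

Finally, suppose that $\Phi_{0:\ell}-\varphi_{t_\ell}\to0$ in $C^5$, uniformly for $\ell\le TN$. For large $N$, the maps $\Phi_{0:\ell}$ are then diffeomorphisms, and they and their inverses are at bounded $C^5$ distance from the identity. The change of variables formula bounds $\log(\mu^{(\ell)}/\mu_0)$ in $C^4$. So the second assertion follows from the first. \qed

\section{Proof of Theorem~\ref{thm:jko}}\label{app:jko}

For a compactly supported smooth vector field $X$, let $e^{sX}$ be its flow. Pushforward by $e^{sX}$ preserves $\cM$, and
\[
\frac{\dd}{\dd s}\cF[e^{sX}_\sharp\mu]\Big|_{s=0}=\int X\cdot\nabla U_\mu\,\dd\mu.
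\]
Call $X$ \emph{good} if there is a bounded smooth function $R(X)$ such that the right side equals $\int R(X)\dd\mu$ for all $\mu\in\cM$. The function $R(X)$ is unique. Indeed, compactly supported perturbations of $\mu$ show that a function with zero integral against all $\mu\in\cM$ is constant, and hence zero. The good fields therefore form a vector space, on which $R$ is linear. By \eqref{eq:gf}, $\grad f:=G\nabla f$ is good for every $f\in C_c^\infty$.

\paragraph{Step 1: brackets of good fields are good.}
Let $X$ and $Y$ be good. Integrating along the flow of $X$ gives, for all $\mu\in\cM$,
\[
\cF[e^{sX}_\sharp\mu]=\cF[\mu]+\int S_s\,\dd\mu,\qquad
S_s:=\int_0^sR(X)\circ e^{s'X}\dd s'.
\]
Let $Y_s$ be the pullback of $Y$ by $e^{sX}$, so that $e^{sX}\circ e^{tY_s}=e^{tY}\circ e^{sX}$. Replace $\mu$ by $e^{tY_s}_\sharp\mu$ in this identity, and differentiate at $t=0$. We obtain
\[
\int R(Y)\circ e^{sX}\dd\mu=\int Y_s\cdot\nabla U_\mu\,\dd\mu+\int Y_s\cdot\nabla S_s\,\dd\mu.
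\]
Here $\mu$ is fixed, so we can differentiate at $s=0$. We have $S_0=0$ and $\partial_sY_s|_{s=0}=[X,Y]=X\cdot\nabla Y-Y\cdot\nabla X$. Thus $[X,Y]$ is good, and
\begin{equation}\label{eq:cocycle}
R([X,Y])=X\cdot\nabla R(Y)-Y\cdot\nabla R(X).
\end{equation}

\paragraph{Step 2: every field is good, and $R$ is local.}
For $u,h\in C_c^\infty$, put $Z=\grad u$, $H=\grad h$ and $p=Z\cdot\nabla u$. Direct expansion gives
\begin{align*}
[Z,\grad(u^2h)]&=u^2[Z,H]+2upH+2(ph+uZ\cdot\nabla h)Z,\\
[uZ,\grad(uh)]&=u^2[Z,H]+upH+(uZ\cdot\nabla h-uH\cdot\nabla u-ph)Z,\\
[u^2Z,\grad h]&=u^2[Z,H]-2u(H\cdot\nabla u)Z.
\end{align*}
The first line, minus twice the second, plus the third, equals $4phZ$. All fields inside the brackets on the left are gradients, because $u^jZ=\grad(u^{j+1})/(j+1)$.

Given $X$, take $h=(G^{-1}X)_i/(4G_{ii})$, and take $u=x_i$ near $\supp X$. Then $4phZ=(G^{-1}X)_i\,Ge_i$, and the sum of these fields over $i$ is $X$. Thus $X$ is a finite sum of brackets of gradients, so it is good.

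All these gradients can be supported in an arbitrarily small neighborhood of $\supp X$. By \eqref{eq:cocycle}, $\supp R(X)\subset\supp X$. Peetre's theorem \citep{Peetre1960} states that a linear map between smooth sections that does not enlarge supports is, on each bounded open set, a differential operator with smooth coefficients. No continuity is required. Hence $R$ is such an operator. By locality, $R$ and \eqref{eq:cocycle} extend to all smooth vector fields.

\paragraph{Step 3: solving the cocycle equation.}
For constant fields, \eqref{eq:cocycle} reads $\partial_iR(e_j)=\partial_jR(e_i)$. So $R(e_i)=\partial_iV$ for a smooth $V$. The operator $R'(X)=R(X)-X\cdot\nabla V$ again satisfies \eqref{eq:cocycle}, and it vanishes on constant fields. Taking $X=e_i$ gives $R'(\partial_iY)=\partial_iR'(Y)$. Thus $R'$ has constant coefficients, and it maps linear fields to constants.

Take $X(x)=x$, and let $Y$ be a homogeneous polynomial field of degree $n$. Then $[X,Y]=(n-1)Y$, and \eqref{eq:cocycle} at the origin gives $(n-1)R'(Y)(0)=0$. So $R'$ contains only first derivatives. For two linear fields, \eqref{eq:cocycle} shows that $M\mapsto R'(Mx)$ vanishes on commutators of matrices. It is therefore $-c\tr M$ for some $c\in\RR$. We conclude that
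\[
R(X)=X\cdot\nabla V-c\,\nabla\cdot X.
\]
Integration by parts gives $\int X\cdot\nabla U_\mu\,\dd\mu=\int X\cdot(\nabla V+c\nabla\log\mu)\,\dd\mu$ for all $X$. Finally, $\cL f=-R(G\nabla f)$ by uniqueness. \qed

\section{Proof of Theorem~\ref{thm:ent}}\label{app:ent}

Suppose that the noise is self-decomposable, and let $\mu\in\cM$. Consider
\[
K(y)=\int\mu(x)\big[\log\mu(x)-\log\mu(x+y)\big]\dd x.
\]
This is a Kullback--Leibler divergence, so $K\ge0$. It has bounded second derivatives, and $K(0)=0$, $\nabla K(0)=0$. By \eqref{eq:J},
\[
\mathcal I[\mu]=\int\frac{\nabla\mu\cdot A\nabla\mu}{\mu}\,\dd x+\int y\cdot\nabla K(y)\,\Pi(\dd y).
\]
The last term is the derivative of $c\mapsto\int K\,\dd\Pi_c$ at $c=1$. It is nonnegative by \eqref{eq:sd1}, so $\mathcal I[\mu]\ge0$. The identity $\mu_s=\eta_{t-s}*\mu_t$ follows from \eqref{eq:main} and \eqref{eq:sd2}. Jensen's inequality then gives the monotonicity statements.

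Conversely, suppose that $\mathcal I\ge0$ on $\cM$. By homogeneity, the same holds for positive multiples of elements of $\cM$. Fix $w\in\cM$ and nonnegative $f,\chi\in C_c^\infty$ with disjoint supports. Put
\[
\mu_n=f+n^{-3}e^{-n\chi}w.
\]
Then $\mu_n\to f$ in $W^{2,1}$. Moreover, $\log\mu_n=\log w+h_n$, where $h_n=\log(f/w+n^{-3})-n\chi$, and $h_n/n\to-\chi$ uniformly. Therefore
\[
0\le\frac{\mathcal I[\mu_n]}{n}
=\frac1n\int\nabla\log w\cdot J\mu_n\,\dd x+\int\frac{h_n}{n}\,\Lambda\mu_n\,\dd x
\ \longrightarrow\ -\int\chi\,\Lambda f\,\dd x.
\]
Thus $\Lambda f\le0$ outside $\supp f$.

Let $0\le g\in C_c^\infty(\RR^m\setminus\{0\})$, and take $f(x)=g(-x)$. Then $\int y\cdot\nabla g\,\dd\Pi=-\Lambda f(0)\ge0$. Applying this to the dilates of $g$ shows that $c\mapsto\int g\,\dd\Pi_c$ is nondecreasing. This proves \eqref{eq:sd1}. \qed

\end{document}
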